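\documentclass[onecolumn,amsmath,amssymb,aps]{revtex4-2}
\usepackage{booktabs}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{A pigeonhole proof of the seven-neighbor degeneracy\\ of atom-centered structural descriptors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Machine-learning models of matter often describe the surroundings of an atom through the statistics of small clusters of its neighbors.
Domina and Ceriotti recently showed that these statistics can fail to determine a three-dimensional environment even when clusters of seven neighbors are included, and that they fail at every order once the angular resolution is finite.
Their seven-neighbor example rests on a Fourier analysis and on two patterns whose properties are verified by computer.
We give an elementary proof that can be checked by hand.
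Four dashed patterns are interleaved on a ring, so that the position of a pattern is visible only to clusters that contain two of its atoms, and so that the two structures can be told apart only by locating all four patterns.
Seven atoms are therefore too few, while an explicit cluster of eight suffices.
The structures have a single species, lie on a single sphere, are degenerate also for parity-odd invariants, and have fewer than half as many atoms as the original ones.
\end{abstract}
\maketitle

\section{Introduction}

Many of the descriptors used in atomistic machine learning are rotationally invariant $\nu$-point correlations of the density of neighbors around an atom~\cite{bartok,willatt,drautz}.
It is natural to ask how large $\nu$ must be for these correlations to determine the environment.
Pozdnyakov \emph{et al.}~\cite{pozdnyakov} showed that neither $\nu=2$ nor $\nu=3$ is enough.
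Domina and Ceriotti~\cite{dc} then recognized a counterexample for $\nu=4$ in the music-theory literature~\cite{mandereau}, and went on to construct two patterns of 9912 atoms on a ring of 20790 sites that agree through $\nu=7$.
They lifted this pair to three dimensions, and also showed that every finite truncation of the descriptors admits a continuous degeneracy.

The seven-neighbor result is the difficult one, and the proof in Ref.~\onlinecite{dc} is the only one we know of.
It factors the ring into three cyclic groups, determines the support of the Fourier transform, and reduces the problem to finding the order at which each of two smaller patterns reveals its handedness.
These two orders are then obtained by computer.
Here we use a different pair of structures, for which the degeneracy follows from a four-row table, the Chinese remainder theorem, and the inequality $7<2\times4$.
We also include the short proof of the finite-truncation result, so that both main claims of Ref.~\onlinecite{dc} are established without using any of its lemmas.

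\section{Atom-centered descriptors}

An environment is a finite set $X\subset\mathbb R^3$ of identical neighbors, with the central atom at the origin.
Its density coefficients and its features of order $\nu$ are
\begin{equation}
 c_{nlm}=\sum_{\br\in X}R_n(r)\,Y^*_{lm}(\hat\br),
 \qquad
 B_{\nu\boldsymbol n\boldsymbol l}=\sum_{m_1\ldots m_\nu}C^0_{l_1m_1\ldots l_\nu m_\nu}\prod_{a=1}^\nu c_{n_al_am_a},
 \label{eq:features}
\end{equation}
where the radial functions $R_n$ include the cutoff, and the coefficients $C^0$ couple the spherical harmonics to a rotational scalar of either parity.
Multiplying out the product shows that every feature has the form
\begin{equation}
 F[X]=\sum_{\br_1,\ldots,\br_\nu\in X}f(\br_1,\ldots,\br_\nu),
 \label{eq:F}
\end{equation}
with $f$ invariant under a simultaneous $SO(3)$ rotation of its arguments.
We call any such sum a \emph{correlation of order $\nu$}.
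Repeated neighbors are allowed, and $f$ need not be continuous.
Equality of all correlations thus gives equality of the features for every basis and resolution, as well as equality of the histograms of $\nu$-neighbor clusters.

The same notion applies to a set $S\subset\Z_N$ of occupied sites on a regular $N$-gon.
A \emph{cyclic correlation of order $\nu$} is a sum
\begin{equation}
 G[S]=\sum_{x_1,\ldots,x_\nu\in S}g(x_1,\ldots,x_\nu),
 \label{eq:G}
\end{equation}
with $g$ invariant when any of the maps $x\mapsto\pm x+c$ is applied to all its arguments.
The deck $D_\nu(S)$ counts the $\nu$-element subsets of $S$ in each class under these maps.
Each of its entries is a cyclic correlation, obtained by taking $g$ to be the indicator of the class divided by $\nu!$.

\section{Degenerate structures from four dashed patterns}

We prove the following two statements.
They are the main results of Ref.~\onlinecite{dc}, with a smaller pair in the first.

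\medskip
\noindent\textbf{Theorem 1.}
\emph{There are two subsets $S,S'\subset\Z_{20160}$, of 4668 sites each, with the following properties.}

(a) \emph{All their cyclic correlations of order $\nu\le7$ agree, and hence so do their decks through $D_7$.}

(b) \emph{No rotated or reflected copy of $S'$ contains a certain eight-site subset of $S$. In particular, the decks differ at $D_8$.}

(c) \emph{They give rise to noncongruent environments, each lying on a sphere about the central atom and spanning $\mathbb R^3$, for which all $SO(3)$ correlations of order $\nu\le7$ agree and an $O(3)$-invariant feature of order eight differs.}

\medskip
\noindent\textbf{Theorem 2.}
\emph{For any finite $\nu_{\max}$ and $l_{\max}$ there is a continuous family of pairwise noncongruent three-dimensional environments that share all features with $\nu\le\nu_{\max}$ and $l_a\le l_{\max}$.}

\subsection{The cyclic structures}

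Let $N=8\times2520=20160$.
We use four colors, labeled by the primes $p=2,3,5,7$, with the parameters of Table~\ref{tab}.
The colors are only a bookkeeping device, and all atoms are identical.
For an integer offset $t$, let
\begin{equation}
 A_p(t)=\{s\in\Z_{2520}:\ s\equiv t,\,t+1,\ldots,\text{ or }t+L_p-1 \pmod{pL_p}\}.
\end{equation}
This is a dashed circle, with dashes of length $L_p$ that repeat with period $pL_p$.
To fit the four patterns on one ring, let $C_p\subset\Z_N$ be the set of sites congruent to $\pm j_p$ modulo 8, which we call the sites of color $p$.
For $\bt=(t_2,t_3,t_5,t_7)$, put
\begin{equation}
 S_p(t)=\{8s\pm j_p:\ s\in A_p(t)\}\subset C_p,
 \qquad
 S(\bt)=\bigcup_p S_p(t_p),
\end{equation}
where both signs are included.
The sets $C_p$ are disjoint, and sites congruent to 4 modulo 8 are never occupied.
Our pair is
\begin{equation}
 S=S(1,1,0,0),\qquad S'=S(1,2,0,0).
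\end{equation}
Since $|A_p(t)|=2520/p$, each set has $1260+2(840+504+360)=4668$ sites.

\begin{table}[h]
\caption{Parameters of the four patterns. The last column lists the residues of $2520/p$ modulo the four periods.}
\label{tab}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{cccccc}
\toprule
$p$ & $j_p$ & dash $L_p$ & period $pL_p$ & $2520/p$ & modulo $(8,9,15,28)$\\
\midrule
2 & 0 & 4 & 8  & 1260 & $(4,0,0,0)$\\
3 & 1 & 3 & 9  & 840  & $(0,3,0,0)$\\
5 & 2 & 3 & 15 & 504  & $(0,0,9,0)$\\
7 & 3 & 4 & 28 & 360  & $(0,0,0,24)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Seven neighbors are not enough}

\textbf{Only two relative offsets matter.}
Define
\begin{equation}
 \kappa(\bt)=(t_3-t_5,\ t_2-t_7)\in\Z_3\times\Z_4,
\end{equation}
which equals $(1,1)$ for $S$ and $(-1,1)$ for $S'$.
The rotation $x\mapsto x+8c$ preserves the colors and adds $c$ to every offset, so it preserves $\kappa$.
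The reflection $x\mapsto-x$ preserves the colors and replaces $t_p$ by $1-L_p-t_p$.
Because $L_3=L_5$ and $L_2=L_7$, it sends $\kappa$ to $-\kappa$.

Conversely, if $\kappa(\bt)=\kappa(\bt')$, then one of these rotations takes $S(\bt)$ to $S(\bt')$.
Indeed, we need an integer $c$ with $c\equiv t'_p-t_p\pmod{pL_p}$ for all four $p$.
By the Chinese remainder theorem, such a system is solvable if every two of its congruences agree modulo the greatest common divisor of their moduli.
The only nontrivial divisors are $\gcd(9,15)=3$ and $\gcd(8,28)=4$, and the two resulting conditions say precisely that $\kappa(\bt)=\kappa(\bt')$.

Now split a cyclic correlation according to the colors $w=(p_1,\ldots,p_\nu)$ of its arguments,
\begin{equation}
 G[S(\bt)]=\sum_w G_w,
 \qquad
 G_w=\sum_{x_1\in S_{p_1}(t_{p_1})}\cdots\sum_{x_\nu\in S_{p_\nu}(t_{p_\nu})}g(x_1,\ldots,x_\nu).
 \label{eq:Gw}
\end{equation}
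By the invariance of $g$, each $G_w$ depends on $\bt$ only through $\kappa$, and
\begin{equation}
 G_w(-\kappa)=G_w(\kappa).
 \label{eq:even}
\end{equation}

\textbf{One atom cannot locate its pattern.}
We claim that $G_w$ is independent of $t_p$ whenever $p$ occurs at most once in $w$.
If $p$ does not occur there is nothing to prove, so suppose that it occurs once.

The rotation by $N/p$ sites adds $2520/p$ to every offset.
By the last column of Table~\ref{tab}, it leaves the other three patterns unchanged, and it advances pattern $p$ by a number of dash lengths that is prime to $p$ (namely $1,1,3,6$ for $p=2,3,5,7$).
The $p$ successive images of $S_p(t_p)$ are therefore the sets $S_p(t_p+iL_p)$, $i=0,\ldots,p-1$, and these partition $C_p$.
Since $g$ is invariant, replacing $S_p(t_p)$ by any of these images does not change $G_w$.
Adding the $p$ equal sums shows that $pG_w$ is the sum in Eq.~\eqref{eq:Gw} with its single range $S_p(t_p)$ replaced by $C_p$.
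This expression does not involve $t_p$, which proves the claim.

\textbf{Pigeonhole.}
If $\nu\le7$, one of the four colors occurs at most once in $w$.
If that color is 3 or 5, then $G_w$ is independent of the first component of $\kappa$, and so $G_w(1,1)=G_w(-1,1)$.
If it is 2 or 7, then $G_w$ is independent of the second component, and Eq.~\eqref{eq:even} gives $G_w(1,1)=G_w(1,-1)=G_w(-1,1)$.
Summing over $w$ yields $G[S]=G[S']$, which is Theorem~1(a).

\subsection{Eight neighbors are enough}

From each pattern of $S$, take the two ends of one dash, $8t_p-j_p$ and $8(t_p+L_p-1)+j_p$.
This gives
\begin{equation}
 W=\{8,32\}\cup\{7,25\}\cup\{-2,18\}\cup\{-3,27\}\subset S.
\end{equation}
Suppose that $W\subset\pm S'+c$.
The set on the right avoids the class $4+c$ modulo 8, whereas $W$ meets every class except 4.
Hence $8$ divides $c$, and $\pm S'+c=S(\bt'')$ with $\kappa(\bt'')=\pm(-1,1)$.

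It follows that $A_p(t''_p)$ contains both $t_p$ and $t_p+L_p-1$.
Successive dashes are separated by at least $L_p$ empty positions, so these two elements are the ends of a single dash, and $t''_p\equiv t_p\pmod{pL_p}$.
As this holds for all four colors, $\kappa(\bt'')=(1,1)$.
But $(1,1)\ne\pm(-1,1)$ in $\Z_3\times\Z_4$.
This contradiction proves Theorem~1(b).

\subsection{Lifting to three dimensions}

We use the double-ring geometry of Ref.~\onlinecite{dc}.
Fix any height $h>0$ and any twist $\alpha$, write $\theta_x=2\pi x/N$, and put
\begin{equation}
 \br_\sigma(x)=\big(\cos(\theta_x+\sigma\alpha),\ \sin(\theta_x+\sigma\alpha),\ \sigma h\big),
 \qquad
 X=\{\br_\sigma(x):\ x\in S,\ \sigma=\pm1\}.
\end{equation}
Define $X'$ from $S'$ in the same way.
Both environments span $\mathbb R^3$ and lie on the sphere of radius $\sqrt{1+h^2}$.

\textbf{Equal correlations.}
For an $SO(3)$-invariant $f$, let
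\begin{equation}
 g(x_1,\ldots,x_\nu)=\sum_{\sigma_1,\ldots,\sigma_\nu=\pm1}f\big(\br_{\sigma_1}(x_1),\ldots,\br_{\sigma_\nu}(x_\nu)\big).
\end{equation}
A rotation about the vertical axis sends $\br_\sigma(x)$ to $\br_\sigma(x+c)$, and the proper rotation $\operatorname{diag}(1,-1,-1)$ sends it to $\br_{-\sigma}(-x)$.
Thus $g$ is invariant under $x\mapsto\pm x+c$, and $F[X]=G[S]=G[S']=F[X']$ for $\nu\le7$.

\textbf{Noncongruence.}
Suppose that an isometry maps the eight atoms $\br_+(W)$ into $X'$.
Their images lie on a circle.
This must be one of the two circles that carry $X'$, because any other circle contains at most four atoms of $X'$.
An isometry between these circles acts on the azimuth as $\theta\mapsto\pm\theta+\text{const}$, and hence on the site labels as $x\mapsto\pm x+c$.
This contradicts Theorem~1(b), so $X$ and $X'$ are not congruent.

\textbf{A separating feature.}
The ordered 8-tuples in $X$ and in $X'$ have finitely many Gram matrices, and by the last paragraph that of $\br_+(W)$ does not occur in $X'$.
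Let $f$ be a polynomial in the Gram entries that equals one on this matrix and zero on all the others.
Then $F[X]>0=F[X']$.
On the sphere, the $O(3)$-invariant polynomial $f$ is a finite combination of even-parity scalar couplings of spherical harmonics.
One of the corresponding features $B_{8\boldsymbol n\boldsymbol l}$ must therefore differ, provided that some $R_n$ is nonzero at the radius of the sphere.
This completes the proof of Theorem~1.

The same three steps apply to the planar ring, with $h=\alpha=0$ and one atom per site.
They also apply to the planar ring with two extra atoms at $(0,0,\pm1)$, which gives a three-dimensional pair with 4670 neighbors.
In that case one fixes which arguments of $f$ are polar and sums them over both poles, leaving a cyclic correlation of the same or lower order.

\subsection{Degeneracies at finite resolution}

For Theorem~2 we keep the structures of Ref.~\onlinecite{dc}.
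Take regular polygons with $q_1,q_2\ge3$ vertices, centered on the vertical axis at heights $z_1\ne z_2$, with radii $a_1,a_2>0$.
Let $Y(\beta)$ be their union when the first has a vertex at azimuth $0$ and the second has one at azimuth $\beta$.
Assume that
\begin{equation}
 Q=\operatorname{lcm}(q_1,q_2)>\nu_{\max}l_{\max},
\end{equation}
which holds for large consecutive $q_1$ and $q_2$.

Each $c_{nlm}$ has the form $u+v\,e^{-\mathrm im\beta}$, so every retained feature is a trigonometric polynomial in $\beta$ of degree at most $\nu_{\max}l_{\max}$.
Increasing $\beta$ by $2\pi/q_2$ leaves the environment unchanged, and increasing it by $2\pi/q_1$ rotates the environment rigidly.
Every frequency in the polynomial is therefore a multiple of $Q$, and the feature is constant.

The distances within each polygon do not depend on $\beta$, so two congruent members of the family have the same multiset of distances between the polygons.
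The azimuthal differences between the polygons are $\beta+2\pi k/Q$ with $k\in\Z$.
For $0\le\beta\le\pi/Q$, the smallest squared distance between the polygons is then
\begin{equation}
 a_1^2+a_2^2+(z_1-z_2)^2-2a_1a_2\cos\beta,
\end{equation}
which is strictly increasing in $\beta$.
These environments are pairwise noncongruent, and Theorem~2 follows.

\section{Origin of the ingredients}

The idea of combining two handed components with coprime periods, and reversing only one of them, is due to Domina and Ceriotti~\cite{dc}.
In our pair the two components are formed by the colors $\{3,5\}$ and $\{2,7\}$.
The lifts are also theirs, and their 13-point example uses a related counting argument, in which a small cluster misses one of four movable blocks.
Our proof of Theorem~2 is their selection rule, phrased in terms of periodicity, and we claim no novelty for it.
Two polygons in relative rotation also underlie the degree bounds of Hordan \emph{et al.}~\cite{hordan}.

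Shifting one periodic set against another is an established way of preserving three-point correlations on a ring.
It appears in the work of Jaming and Kolountzakis~\cite{jk} and of Keleti and Kolountzakis~\cite{kk}, which follows that of Gr\"unbaum and Moore~\cite{gm} and verifies such examples in Fourier space.
The use of four patterns in two pairs parallels Domokos's proof that cosets in a binary dihedral group have a common element as soon as every four of them do~\cite{domokos}.
None of these results is needed above.
What we add is the choice of four dashed patterns, each of which tiles its color class under a rotation that fixes the other three.
This property replaces both the Fourier analysis and the computer verification by a single average.

\section{Conclusions}

The seven-neighbor degeneracy of atom-centered correlations has an elementary explanation.
A cluster needs two atoms of a pattern to locate it, and it must locate all four patterns to distinguish the two environments.
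The resulting proof covers binary patterns on one ring, their three-dimensional lifts, the parity-odd channels, and the separation at order eight.
We have not revisited the smaller, lower-order examples of Ref.~\onlinecite{dc}, and the argument does not decide whether correlations of order eight are complete.

\end{document}
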